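\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs for virtuous smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For use in global optimization, Lee and Skipper smoothed the root function $w^p$ ($0<p<1$) by replacing it near $0$ with a cubic. For $p=1/q$, they proved that the smoothing lies below the root function (for integers $q\geq 2$) and above the shifted root function having the same slope at $0$ (for integers $2\leq q\leq 10{,}000$, by computer). Xu, Lee and Skipper later removed the restrictions on $p$. We give simpler proofs, each a few lines long and valid for all $0<p<1$. We obtain (i) the lower bound from one application of Taylor's theorem to $w^{p-1}$, (ii) the comparison with the shift from the fact that a convex function on a closed interval is largest at an endpoint, and (iii) from that same fact, both inequalities for a wider class of functions.
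\end{abstract}

\section*{Introduction}

Solvers for global optimization and mixed-integer non-linear programming pass many subproblems to local solvers, and these usually expect two continuous derivatives (see \cite{WB06}, for example). The \emph{root function} $f(w):=w^p$, with $0<p<1$, does not have even one derivative at $0$. So a modeler may want a smooth substitute, preferably one that is increasing, concave, and a close under-estimate of $f$.

One candidate is the \emph{shift} $h(w):=f(w+\lambda)-f(\lambda)$, with $\lambda>0$. Another was proposed for the square root by D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV2015}. Their smoothing $g$ keeps $f$ beyond a point $\delta>0$ and uses a cubic on $[0,\delta]$. The numerical difficulty of either candidate is governed by its slope at $0$, so the two are compared with $\lambda$ chosen to make $h'(0)=g'(0)$. The central fact is then that
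\[
h(w)\leq g(w)\leq f(w)\qquad\text{for all } w\geq 0. \tag{$*$}\label{star}
\]

After the case $p=1/2$ was treated in \cite{DFLV2015}, Lee and Skipper \cite{LS17} took up $p=1/q$, and the two halves of \eqref{star} are their main theorems. They proved $g\leq f$ for integers $q\geq 2$ \cite[Theorem 9]{LS17}, by factoring a polynomial of degree $3q-1$ and showing that all $3q-3$ coefficients of one factor are positive. They proved $h\leq g$ for integers $2\leq q\leq 10{,}000$ \cite[Theorem 10]{LS17}, using a M\"obius transformation, Descartes' Rule of Signs, and a computer calculation for each $q$.

The closest work to ours, containing the simplest earlier proofs that we know, is by Xu, Lee and Skipper \cite{XLS19}. They established \eqref{star} for all $0<p<1$, and for other functions under conditions on $f'''$. For $g\leq f$ \cite[Theorem 10]{XLS19}, they run the error argument for Hermite interpolation, subtracting an auxiliary quartic from $f-g$ and applying Rolle's theorem six times. Their proof of $h\leq g$ \cite[Theorem 23]{XLS19} has substantial prerequisites, which they list in \cite[\S2.2 and Remark 15]{XLS19}. These are four endpoint inequalities between derivatives of $f$ and $g$ (their Proposition 6), and a description of the zeros and signs of each of the first three derivatives of $f-g$ (from the proof of their Theorem 14).

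So the inequalities \eqref{star} are known, and our contribution is the route to them. For $g\leq f$, we divide by $w$, which turns the smoothing into a Taylor polynomial. For $h\leq g$, we need no information about the error $f-g$ on $(0,\delta)$, so the prerequisites above disappear. It is enough to notice that $g''-h''$ is convex on $[0,\delta]$. The idea of arguing from signs of derivatives, rather than algebraically, is due to \cite{XLS19}, and our hypotheses on $f''$ are slightly relaxed forms of their hypotheses on $f'''$. We use no result of \cite{LS17} or \cite{XLS19}.

In \S\ref{sec:general}, we construct the smoothing and identify it with a Taylor polynomial. In \S\ref{sec:roots}, we prove $g\leq f$ for all root functions. In \S\ref{sec:better}, we prove $h\leq g$. Finally, in \S\ref{sec:extended}, we show that the argument of \S\ref{sec:better} also gives both inequalities under the general conditions of \cite{XLS19}.

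\section{General smoothing via a Taylor polynomial}\label{sec:general}

\subsection{Construction of the smoothing}

Throughout, $f$ is continuous on $[0,+\infty)$ and twice differentiable on $(0,+\infty)$, with $f(0)=0$, and $\delta>0$ is fixed. Derivatives at the ends of an interval are one-sided. Following \cite{DFLV2015,LS17}, the \emph{smoothing} $g$ equals $f$ on $[\delta,+\infty)$, and on $[0,\delta]$ it is the polynomial $Aw^3+Bw^2+Cw$ determined by
\begin{equation}\label{match}
g(\delta)=f(\delta),\qquad g'(\delta)=f'(\delta),\qquad g''(\delta)=f''(\delta).
\end{equation}
Thus $g$ is twice differentiable on $[0,+\infty)$, and $g''$ is affine on $[0,\delta]$. There is no need to solve for $A$, $B$ and $C$. We use the following description instead, which amounts to Newton's form of the interpolating polynomial.

\begin{prop}\label{prop:taylor}
On $[0,\delta]$, we have $g(w)=wT(w)$, where $T$ is the second-order Taylor polynomial at $\delta$ of $\varphi(w):=f(w)/w$.
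\end{prop}

\begin{proof}
Let $T(w):=Aw^2+Bw+C$, so that $f-g=w\,(\varphi-T)$ on $(0,\delta]$. Because $\delta\neq 0$, the product rule shows that \eqref{match} holds exactly when $\varphi-T$ and its first two derivatives vanish at $\delta$.
\end{proof}

For a root function, $\varphi(w)=w^{p-1}$, and in particular
\begin{equation}\label{slope}
g'(0)=T(0)=\delta^{p-1}\left(1+(1-p)+\tfrac12(1-p)(2-p)\right)>0.
\end{equation}

\subsection{Monotonicity and concavity}

Conditions for $g$ to inherit the shape of $f$ are given in \cite[Theorem 2]{LS17} and \cite[Theorem 5]{XLS19}. The following version covers all root functions. We will use it only in \S\ref{sec:extended}, and it plays no part in the proof of \eqref{star} for roots.

\begin{prop}\label{prop:concave}
Let $f$ be concave, with $f''$ non-decreasing on $(0,\delta]$. Then $g''\leq f''(\delta)\leq 0$ on $[0,\delta]$. Hence $g$ is concave on $[0,+\infty)$, and it is increasing if $f'>0$.
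\end{prop}

\begin{proof}
The function $g-f$ vanishes at $0$ and $\delta$, and its derivative vanishes at $\delta$. Applying Rolle's theorem twice, we find $b\in(0,\delta)$ with $g''(b)=f''(b)\leq f''(\delta)=g''(\delta)$. So the affine function $g''$ is non-decreasing on $[0,\delta]$, which gives the stated bound. It follows that $g'\geq f'(\delta)$ on $[0,\delta]$, and beyond $\delta$ we have $g=f$.
\end{proof}

\section{Lower bound for all roots}\label{sec:roots}

Proposition \ref{prop:taylor} reduces the right half of \eqref{star} to the sign of a Taylor remainder.

\begin{thm}\label{thm:lower}
Let $f(w):=w^p$, with $0<p<1$. Then $g\leq f$ on $[0,+\infty)$, with strict inequality on $(0,\delta)$.
\end{thm}

\begin{proof}
Outside of $(0,\delta)$, the two functions agree. For $w\in(0,\delta)$, Taylor's theorem for $\varphi(w)=w^{p-1}$ gives $\xi\in(w,\delta)$ such that
\[
\frac{f(w)-g(w)}{w}=\varphi(w)-T(w)=\frac{(1-p)(2-p)(3-p)}{6}\,\xi^{p-4}\,(\delta-w)^3>0. \qedhere
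\]
\end{proof}

Taking $p=1/q$, we have \cite[Theorem 9]{LS17}.

\section{Better bound than the shift}\label{sec:better}

The left half of \eqref{star} rests on one elementary lemma. It is a small instance of the classical sign rules for convex functions of higher order, which go back to Popoviciu \cite{Popoviciu} (also see \cite{Wasowicz}).

\begin{lem}\label{lem:sign}
Let $u$ be differentiable on $[\alpha,\delta]$, with $u'$ convex. If $u(\alpha)\geq 0$, $u(\delta)\geq 0$ and $u'(\delta)\leq 0$, then $u\geq 0$ on $[\alpha,\delta]$.
\end{lem}

\begin{proof}
If $u(w)<0$, then the mean value theorem gives $\alpha<a<w<b<\delta$ with $u'(a)<0<u'(b)$. But convexity gives $u'(b)\leq\max\{u'(a),u'(\delta)\}\leq 0$.
\end{proof}

We apply the lemma to the difference of the slopes of $g$ and $h$. No formula for $f$ is involved, so we work in the general setting of \S\ref{sec:general}.

\begin{thm}\label{thm:better}
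Let $\lambda>0$ and $h(w):=f(w+\lambda)-f(\lambda)$. Let $f$ be concave, with $f''$ non-decreasing and concave on $(0,\delta+\lambda]$. If $h'(0)\leq g'(0)$, then $h'\leq g'$ and $h\leq g$ on $[0,+\infty)$.
\end{thm}

\begin{proof}
Let $u:=g'-h'$, so that $u(0)\geq 0$. For $w\geq\delta$, we have $u(w)=f'(w)-f'(w+\lambda)\geq 0$, because $f$ is concave. On $[0,\delta]$, the derivative
\[
u'(w)=g''(w)-f''(w+\lambda)
\]
is an affine function minus a concave one, so it is convex. Moreover, $u'(\delta)=f''(\delta)-f''(\delta+\lambda)\leq 0$. By Lemma \ref{lem:sign}, $u\geq 0$ on $[0,\delta]$ as well. So $g-h$ is non-decreasing on $[0,+\infty)$, and it vanishes at $0$.
\end{proof}

\begin{cor}\label{cor:better}
Let $f(w):=w^p$, with $0<p<1$. For each $\delta>0$, exactly one $\lambda>0$ gives $h'(0)=g'(0)$, and for this $\lambda$ we have $h\leq g$ on $[0,+\infty)$.
\end{cor}

\begin{proof}
As $\lambda$ varies, $h'(0)=p\lambda^{p-1}$ takes each positive value exactly once, and $g'(0)>0$ by \eqref{slope}. The function $f''(w)=-p(1-p)w^{p-2}$ is negative, increasing and concave on $(0,+\infty)$, so Theorem \ref{thm:better} applies.
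\end{proof}

Taking $p=1/q$, we have \cite[Theorem 10]{LS17}, with no limit on $q$. Together with Theorem \ref{thm:lower}, this completes the proof of \eqref{star} for every root function.

\section{Extended use}\label{sec:extended}

\subsection{Lower bound beyond roots}

In \cite[Theorem 10]{XLS19}, the inequality $g<f$ on $(0,\delta)$ is proved whenever $f'''$ exists and is (strictly) decreasing on $(0,\delta]$. Such an $f$ has $f''$ strictly concave on $(0,\delta]$, and Lemma \ref{lem:sign} handles this case too.

\begin{prop}\label{prop:lower}
If $f''$ is concave (strictly concave) on $(0,\delta]$, then $g\leq f$ ($g<f$) on $(0,\delta)$.
\end{prop}

\begin{proof}
Suppose that $g(w)\geq f(w)$ for some $w\in(0,\delta)$, and let $u:=g'-f'$. The mean value theorem gives $\alpha\in(0,w)$ with $u(\alpha)\geq 0$. On $[\alpha,\delta]$, the function $u'$ is convex, and $u(\delta)=u'(\delta)=0$. By Lemma \ref{lem:sign}, $g-f$ is non-decreasing on $[\alpha,\delta]$. It is non-negative at $w$ and zero at $\delta$, so $g=f$ on $[w,\delta]$. This excludes $g(w)>f(w)$. It also makes $f''$ affine on $[w,\delta]$, which is impossible in the strictly concave case.
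\end{proof}

\subsection{Better bound beyond roots}

For the comparison with the shift, \cite[Theorem 23]{XLS19} asks that $f'''$ be non-negative and decreasing on $(0,2\delta)$. For concave $f$, and $\lambda>0$ satisfying $h'(0)=g'(0)$, these conditions imply those of Theorem \ref{thm:better}. Indeed, they make $f''$ strictly increasing and concave on $(0,2\delta)$, and so $f''(\delta)<0$. Proposition \ref{prop:concave} then gives
\[
f'(\lambda)=g'(0)>g'(\delta)=f'(\delta).
\]
Therefore $\lambda<\delta$, and $(0,\delta+\lambda]\subset(0,2\delta)$.

Bounded domains $[0,U)$ are also allowed in \cite{XLS19}. Propositions \ref{prop:concave} and \ref{prop:lower} are unaffected when $\delta<U$. When $\delta+\lambda<U$, the proof of Theorem \ref{thm:better} applies unchanged on $[0,U-\lambda)$, which is where $h$ is defined.

\begin{exa}
Besides roots, \cite{LS17} considers $\log(1+w)$ and $\operatorname{ArcSinh}(\sqrt{w})$ (for the latter, also see \cite[Example 13]{XLS19}). Their derivatives are $(1+w)^{-1}$ and $\frac12 w^{-1/2}(1+w)^{-1/2}$. The successive derivatives of a negative power of $w$ or of $1+w$ alternate in sign on $(0,+\infty)$, and by Leibniz's rule the same holds for a product of such powers. So in both cases $f''<0$, $f'''>0$ and $f^{(4)}<0$. By Theorem \ref{thm:better} and Proposition \ref{prop:lower}, \eqref{star} holds for all $\delta,\lambda>0$ with $h'(0)\leq g'(0)$. \hfill$\diamondsuit$
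\end{exa}

\end{document}
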